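# The Exact Regret of Optimistic Bayesian Sampling and the Lai–Robbins Constant for Continuous Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

May, Korda, Lee and Leslie (2012) introduced Optimistic Bayesian Sampling (OBS), which raises each Thompson sample to at least its posterior mean. It beat Thompson sampling in all their experiments, but their theory could not separate the two methods. We separate them, and determine how far each is from optimal, in the linear Gaussian contextual bandit with continuously distributed regressors. The dimension and the number of actions are arbitrary.

For almost every parameter, the best expected regret available to a uniformly good policy is $(B+L+o(1))\log T$. Here $L$ is a Lai–Robbins term for ruling out actions that are never best. The term $B$ is a surface integral that measures the cost of locating the decision boundaries. We prove the lower bound and give an algorithm that attains it.

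We also find the almost sure regret constants of both sampling methods, run without variance inflation or forced exploration. Thompson sampling pays exactly twice the optimal boundary cost. OBS saves between 25% and 33% of that payment and spends the same on actions that are never best. It is therefore better at leading order precisely when the best action depends on the regressor.

**Keywords:** contextual bandits, Thompson sampling, optimism, asymptotic efficiency, regret lower bounds

## 1. Introduction

For the standard bandit problem, Lai and Robbins (1985) identified the smallest possible coefficient of $\log T$ in the regret. The method of Thompson (1933) attains it (Kaufmann et al., 2012), so no uniformly good modification can do better at leading order.

May et al. (2012) studied Thompson's method with regressors, under the name Local Thompson Sampling (LTS). They argued that an exploratory bonus should never be negative, and obtained OBS by replacing negative bonuses with zero. Their theorems give the same conclusion for both algorithms, namely convergence of the average reward. Their experiments favour OBS. This leaves three questions. Does the advantage persist? Is either method efficient? What is the efficient level of regret when the regressors are continuous?

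We answer all three for linear regression. With the constants defined in §1.2, the following holds for almost every parameter.

| Policy | Coefficient of $\log T$ in the regret | Result |
|---|---|---|
| LTS | $2B+D$, almost surely | Theorem 1 |
| OBS | $\frac32B-J+D$, almost surely | Theorem 1 |
| Any uniformly good policy | at least $B+L$, in expectation | Theorem 2 |
| Certified Greedy (§2) | $B+L$, in expectation | Theorem 3 |

We always have $D\ge L$. Unless one action is best at every regressor, we also have $0<J\le B/(2\pi)$.

### 1.1 Problem Formulation

Regressors $x_1,x_2,\dots$ are drawn independently from a density $\rho$. The density is continuous and positive on a compact convex set $\mathcal X\subset\mathbb R^p$ with non-empty interior, and vanishes elsewhere. Write $\mathbf x=(1,x)\in\mathbb R^d$, where $d=p+1$. Having seen $x_t$, the agent selects $a_t\in\mathcal A=\{1,\dots,A\}$, where $A\ge2$, and receives

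$$r_t=f_{a_t}(x_t)+z_t,\qquad f_a(x)=\mathbf x^T\theta_a .$$

The $z_t$ are independent $N(0,1)$ variables and $\theta=(\theta_1,\dots,\theta_A)$ is unknown. A different known noise variance simply multiplies all our regret constants.

A policy specifies the distribution of $a_t$ given $x_t$ and the history $\mathcal I_t$ of earlier rounds. It is not told the horizon. Put $f^*=\max_af_a$ and $\Delta_a=f^*-f_a$, and define

$$R_T=\sum_{t\le T}\Delta_{a_t}(x_t),\qquad \mathcal C=\{R_T/T\to0\}.$$

When $\mathbb Ef^*(x_1)\ne0$, the event $\mathcal C$ is the average reward criterion of Yang and Zhu (2002) used by May et al.

**Definition 1** *The margin of action $a$ is $\max_{x\in\mathcal X}\{f_a(x)-\max_{b\ne a}f_b(x)\}$. The action is leading if its margin is positive and dominated if its margin is negative. The parameter $\theta$ is regular if no margin is zero. The set of leading actions is denoted $\mathcal A^*$.*

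The margin of an action increases one for one with its intercept, so almost every $\theta$ is regular. Throughout, 'almost every $\theta$' refers to Lebesgue measure.

**Definition 2** *A policy is uniformly good if $\mathbb E_\theta R_T=o(T^\varepsilon)$ for every regular $\theta$ and every $\varepsilon>0$.*

### 1.2 Algorithm Motivation

Regret has two sources, and they call for different behaviour. Fix a regular $\theta$.

#### 1.2.1 Boundary Considerations

A leading action is used on its own region $\mathcal X_a=\{x\in\mathcal X:\Delta_a(x)=0\}$, and so collects information at a linear rate. Define

$$M_a=\int_{\mathcal X_a}\mathbf x\mathbf x^T\rho(x)\,dx,\qquad s_a(x)=(\mathbf x^TM_a^{-1}\mathbf x)^{1/2}.$$

After $t$ rounds, the standard error of its estimated value is about $s_a(x)/\sqrt t$.

Distinct leading actions have distinct slopes. Let $\nu_{ab}$ be $(p-1)$-dimensional surface measure on $\mathcal X_a\cap\mathcal X_b$, weighted by $\rho/|\nabla(f_a-f_b)|$. When $p=1$, surface measure means counting measure.

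**Definition 3** *With sums taken over pairs of leading actions,*

$$B=\frac12\sum_{a<b}\int(s_a^2+s_b^2)\,d\nu_{ab},\qquad J=\frac1{2\pi}\sum_{a<b}\int s_as_b\,d\nu_{ab}.$$

Clearly $J\le B/(2\pi)$. If there are at least two leading actions, their boundaries separate the interior of $\mathcal X$, and both constants are positive.

Estimation error displaces the boundaries, at a cost of about $B/t$ in round $t$. Random bonuses displace them further without changing the information rate. The benefit of OBS is that it makes this second displacement smaller.

#### 1.2.2 Exploration Considerations

A dominated action collects information only at a price. A design is a finite measure $\mu$ on $\mathcal X$, and its information matrix is $\Lambda(\mu)=\int\mathbf x\mathbf x^Td\mu$.

**Definition 4** *For a dominated action $a$, the cost of a design is $\int\Delta_a\,d\mu$. The design is sufficient if*

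$$\Lambda(\mu)\succeq 2\mathbf x\mathbf x^T/\Delta_a(x)^2\quad\text{for all }x\in\mathcal X.\tag{1}$$

*It is balanced if, in addition, $\int\Delta_a^2\,d\mu=2d$. Let $L_a$ be the least cost of a sufficient design. If all balanced designs have the same cost, call it $D_a$. Put $L=\sum_aL_a$ and $D=\sum_aD_a$, summing over dominated actions.*

Condition (1) says that $\Lambda(\mu)$ is invertible and $\mathbf x^T\Lambda(\mu)^{-1}\mathbf x\le\Delta_a(x)^2/2$. The least cost is attained, by weak compactness. By Carathéodory's theorem it is attained by a design with at most $d^2$ atoms. Lemma 5 shows that $D$ is defined for almost every $\theta$.

An efficient algorithm should therefore be greedy among leading actions, and should sample each dominated action according to a cheapest sufficient design.

### 1.3 Related Work

The constant $L$ is of the type introduced by Graves and Lai (1997). Such constants determine the optimal regret of finite linear bandits (Lattimore and Szepesvári, 2017) and of linear bandits with finitely many contexts (Hao et al., 2020; Tirinzoni et al., 2020). Our change of measure, and our use of an estimated design backed by a test, follow this work. No boundary term arises in those settings.

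For continuous regressors, Woodroofe (1979) proved asymptotic optimality of the myopic rule in a discounted Bayesian problem with one unknown parameter. The loss there has the same origin as $B$. Goldenshluger and Zeevi (2013) established the minimax order $\log T$ for two linear actions. Bastani et al. (2021) obtained this order for greedy selection under a diversity condition. Kim et al. (2021) gave Lai–Robbins-type bounds with covariates, and we borrow their term 'leading'. To our knowledge, the optimal constant for the present model has not been identified before.

Frequentist bounds for linear Thompson sampling usually require an inflated posterior (Agrawal and Goyal, 2013) or a specially shaped action set (Abeille et al., 2025). Hamidi and Bayati (2020) show what can go wrong otherwise. A factor of two for posterior randomisation also appears in Singhvi et al. (2026), who study Bayes regret in a high-dimensional Gaussian model. Our results concern individual runs at a fixed parameter, and they cover OBS and dominated actions.

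The almost-everywhere form of Theorem 2 is modelled on Rissanen's (1986) lower bound for prediction. Our proof is different, and rests on Hardy's inequality.

## 2. Algorithms

All three algorithms use independent $N(0,I)$ priors for the $\theta_a$. Put

$$V_{t,a}=I+\sum_{s<t:\,a_s=a}\mathbf x_s\mathbf x_s^T,\qquad \hat\theta_{t,a}=V_{t,a}^{-1}\sum_{s<t:\,a_s=a}\mathbf x_sr_s .$$

The posterior of $f_a(x)$ is normal, with mean $\hat f_{t,a}(x)=\mathbf x^T\hat\theta_{t,a}$ and variance $\sigma_{t,a}^2(x)=\mathbf x^TV_{t,a}^{-1}\mathbf x$. Let the $Z_{t,a}$ be independent standard normal variables. In each round, ties are resolved by an independent uniformly random ordering of the actions.

**Algorithm 1** Local Thompson Sampling (LTS)

> Select the action maximising $Q_{t,a}=\hat f_{t,a}(x_t)+\sigma_{t,a}(x_t)Z_{t,a}$.

**Algorithm 2** Optimistic Bayesian Sampling (OBS)

> Select the action maximising $Q_{t,a}=\hat f_{t,a}(x_t)+\sigma_{t,a}(x_t)\max(Z_{t,a},0)$.

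The third algorithm needs to know $\mathcal X$, but not $\rho$. Fix affinely independent points $y_1,\dots,y_d\in\mathcal X$. Phase $k\ge1$ consists of the rounds $t_k\le t<t_{k+1}$, where $t_k=\lceil e^{k^2}\rceil$. Play before $t_1$ is arbitrary, and any task unfinished at the end of a phase is dropped.

**Algorithm 3** Certified Greedy (CG), phase $k$

> Steps 1–3 use the posterior at time $t_k$.
>
> 1. Set $\mathcal K=\{a:V_a\succeq k^3I\}$ and $w_a=\{(2k^2+\log\det V_a)^{1/2}+k^{1/2}\}\sigma_a$.
> 2. Test whether $\hat f_a+w_a<\max_b(\hat f_b-w_b)$ throughout $\mathcal X$ for every $a\notin\mathcal K$. If the test fails, play each action for $k^4$ consecutive rounds and set $\mathcal K=\mathcal A$.
> 3. For each $a$, order $\lceil k^{1/2}\rceil$ plays at each $y_i$. If $\hat\Delta_a=\max_b\hat f_b-\hat f_a$ is positive on $\mathcal X$, choose measurably a cheapest sufficient design $\hat\mu_{k,a}$ for $\hat\Delta_a$ with at most $d^2$ atoms. If its mass is at most $k$, also order $\lceil(2k+k^{9/10})\hat\mu_{k,a}\{y\}\rceil$ plays at each atom $y$.
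> 4. In each remaining round, if $x_t$ is within $1/k$ of an unfilled order, fill one such order by playing its action. Otherwise the round is *greedy*: play the action in $\mathcal K$ with the largest current $\hat f_{t,a}(x_t)$.

## 3. Analysis

The letters $c$ and $C$ denote positive constants that may depend on the problem. In almost sure statements they may also depend on the sample path, as may the $O$ and $o$ terms. We use four standard facts.

**(F1)** A square-integrable martingale satisfies $Y_T=o(\langle Y\rangle_T)+O(1)$ almost surely, where $\langle Y\rangle$ is its predictable quadratic variation (Williams, 1991, Chapter 12). Hence a sum of uniformly bounded non-negative adapted variables equals the sum of their conditional means, up to a factor $1+o(1)$ and an additive $O(1)$.

**(F2)** Put $N_{t,a}=\sum_{s<t:\,a_s=a}\mathbf x_sz_s$. Its increments are conditionally Gaussian with bounded variance. Thus $\mathbb E|N_{t,a}|^4=O(t^2)$, and $|N_{t,a}|^2=O(t\log\log t)$ almost surely.

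**(F3)** The variable $\Xi=\sup_{t,a}\{N_{t,a}^TV_{t,a}^{-1}N_{t,a}-\log\det V_{t,a}\}$ satisfies $\mathbb P_\theta(\Xi>2u)\le Ae^{-u}$ (Abbasi-Yadkori et al., 2011, Theorem 1). The estimation error is $e_{t,a}:=\hat\theta_{t,a}-\theta_a=V_{t,a}^{-1}(N_{t,a}-\theta_a)$, so

$$|\hat f_{t,a}(x)-f_a(x)|\le\sigma_{t,a}(x)\{(\Xi+\log\det V_{t,a})^{1/2}+|\theta_a|\}.\tag{2}$$

**(F4)** A play of $a$ increases $\log\det V_{t,a}$ by $\log(1+\sigma_{t,a}^2(x_t))$. After $n$ plays, $\log\det V_{t,a}\le d\log(1+Cn)$. Since the variances are bounded, $\sum_{t\le T}\sigma_{t,a_t}^2(x_t)\le C\log(1+T)$ with $C$ deterministic.

### 3.1 Boundary Analysis

In this subsection $\theta$ is regular and the policy is arbitrary. We first compute the loss caused by a small perturbation of the action values.

For Lipschitz functions $g=(g_a)_{a\in\mathcal A^*}$ on $\mathcal X$, let $\|g\|$ be the largest of their supremum norms and Lipschitz constants. Let $\ell(g)$ be the expected one-round regret from selecting the leading action that maximises $f_a(x)+g_a(x)$. Define

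$$q(g)=\frac12\sum_{a<b}\int(g_a-g_b)^2\,d\nu_{ab}.$$

We identify a vector $(v_a)$ with the functions $(\mathbf x^Tv_a)$.

**Lemma 1** *We have $\ell(g)\le C\|g\|^2$, with one constant valid for all parameters near $\theta$. Moreover $|\ell(g)-q(g)|\le\omega(\|g\|)\|g\|^2$, where $\omega$ is bounded and $\omega(h)\to0$ as $h\to0$.*

**Proof** If $b$ is selected where $a$ is optimal, then $0\le f_a-f_b\le2\|g\|$. The slopes of leading actions stay distinct near $\theta$, so this slab has probability at most $C\|g\|$. This proves the first claim and shows that $\omega$ can be taken bounded.

For the second claim, by the Arzelà–Ascoli theorem it suffices to show that $\ell(h_ng^n)/h_n^2\to q(g)$ whenever $h_n\downarrow0$, $\|g^n\|\le1$ and $g^n\to g$ uniformly.

Fix leading actions $a\ne b$, and let $H$ be the hyperplane $\{f_a=f_b\}$. It meets the interior of $\mathcal X$, so $H\cap\partial\mathcal X$ is null in $H$. No third leading action agrees with $f_a$ on all of $H$. Otherwise one of the three functions would be a convex combination of the other two, and its action would not be leading. Thus almost every $y\in\mathcal X_a\cap\mathcal X_b$ is an interior point of $\mathcal X$ at which all other actions are strictly worse.

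Put $v=\nabla(f_a-f_b)$ and write $x=y+h_nuv/|v|^2$ with $y\in H$. The contribution to $\ell(h_ng^n)/h_n^2$ from selecting $b$ on $\mathcal X_a$ is

$$\frac1{|v|}\int_H\int_0^2u\,\rho(x)\,\mathbf 1\{x\in\mathcal X_a\}\,\mathbb P(b\text{ is selected at }x)\,du\,dy .$$

The integrand is bounded and has bounded support. Almost everywhere it tends to

$$u\,\rho(y)\,\mathbf 1\{y\in\mathcal X_a\cap\mathcal X_b,\ u<g_b(y)-g_a(y)\}.$$

The contribution therefore tends to $\frac12\int\max(g_b-g_a,0)^2d\nu_{ab}$. Summing over ordered pairs gives $q(g)$. ■

Next we describe the estimation errors along any run that satisfies the average reward criterion. Let $e_t$ and $N_t$ stack the vectors $e_{t,a}$ and $N_{t,a}$ over leading actions, and let $M$ be block diagonal with blocks $M_a$. The first limit below is a quadratic strong law of the kind studied by Wei (1987).

**Lemma 2** *Almost surely on $\mathcal C$, we have $V_{t,a}/t\to M_a$ for $a\in\mathcal A^*$, $|e_t|^2=O(t^{-1}\log\log t)$, and*

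$$\frac1{\log T}\sum_{t\le T}e_te_t^T\to M^{-1},\qquad\frac1{\log T}\sum_{t\le T}\frac{e_t}{\sqrt t}\to0.\tag{3}$$

**Proof** The number of suboptimal selections up to time $t$ is at most $R_t/\varepsilon$ plus the number of regressors at which the two best values differ by less than $\varepsilon$. Exact ties for the best value have probability zero. On $\mathcal C$ the proportion of suboptimal selections therefore vanishes, and the strong law gives $V_{t,a}/t\to M_a$. Hence

$$e_t=(M^{-1}+o(1))N_t/t+O(1/t),\tag{4}$$

and (F2) gives the bound on $|e_t|$.

Fix a vector $w$, and put $Y_t=w^TN_t$ and $\xi_t=Y_{t+1}-Y_t$. By (F1), $t^{-1}\sum_{s\le t}\xi_s^2\to w^TMw$. Summation by parts gives

$$\sum_{t\le T}\frac{Y_t^2}{t(t+1)}=\sum_{t\le T}\frac{\xi_t^2}{t+1}+2\sum_{t\le T}\frac{Y_t\xi_t}{t+1}-\frac{Y_{T+1}^2}{T+1}.$$

The first term on the right is $(w^TMw+o(1))\log T$, and the last is $O(\log\log T)$. The middle term is a martingale whose quadratic variation is at most a constant times the left side. By (F1) and polarisation, $\sum_{t\le T}N_tN_t^T/t^2=(M+o(1))\log T$.

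Similarly, with $c_t=\sum_{s>t}s^{-3/2}=O(t^{-1/2})$, facts (F1) and (F2) give

$$\sum_{t\le T}t^{-3/2}Y_t=\sum_{t\le T}c_t\xi_t-c_TY_{T+1}=o(\log T).$$

Substituting (4) now proves (3). The error terms in both sums are $o(|N_t|^2/t^2+1/t)$, so they total $o(\log T)$. ■

**Lemma 3** *Let $a_t'$ maximise $\hat f_{t,a}(x_t)+\sigma_{t,a}(x_t)\psi(Z_{t,a})$ over $a\in\mathcal A^*$. Almost surely on $\mathcal C$,*

$$\frac1{\log T}\sum_{t\le T}\Delta_{a_t'}(x_t)\to\begin{cases}B&\text{if }\psi(z)=0,\\ 2B&\text{if }\psi(z)=z,\\ \frac32B-J&\text{if }\psi(z)=\max(z,0).\end{cases}$$

*The same holds if each summand is replaced by its conditional mean given the past.*

**Proof** The conditional mean is $\mathbb E_Z\ell(g_t)$, where $g_{t,a}=\mathbf x^Te_{t,a}+\sigma_{t,a}\psi(Z_a)$. By Lemma 2, $\|g_t\|\le C(|e_t|+|Z|/\sqrt t)$, and $\sqrt t\,\sigma_{t,a}\to s_a$ uniformly. Lemma 1 and dominated convergence give

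$$\mathbb E_Z\ell(g_t)=q(e_t)+\frac{w^Te_t}{\sqrt t}+\frac1t\,\mathbb E\,q\big((s_a\psi(Z_a))_a\big)+o(|e_t|^2+1/t)$$

for a fixed vector $w$. By (3), the first terms sum to $(B+o(1))\log T$, while the second and fourth sum to $o(\log T)$. For the third term, note that

$$\mathbb E\{s_a\psi(Z_a)-s_b\psi(Z_b)\}^2$$

equals $0$, $s_a^2+s_b^2$ and $\frac12(s_a^2+s_b^2)-s_as_b/\pi$ in the three cases. These contribute $0$, $B$ and $B/2-J$ respectively. Fact (F1) passes from conditional means to realised values. ■

### 3.2 LTS and OBS Algorithm Analysis

For either algorithm, (2) and the Borel–Cantelli lemma show that almost surely, for large $t$,

$$|Q_{t,a}-f_a(x_t)|\le C\sqrt{\log t}\;\sigma_{t,a}(x_t).\tag{5}$$

Call round $t$ an *$\eta$-overestimate* if $Q_{t,a_t}\ge f_{a_t}(x_t)+\eta$. By (5) and (F4), for each $\eta>0$,

$$\text{the number of }\eta\text{-overestimates up to time }T\text{ is }O(\log^2T).\tag{6}$$

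The regressors seen by an action depend on the policy, so consistency of the regression cannot be taken for granted. We verify the average reward criterion directly. The first part of the argument is that of Russo and Van Roy (2014).

**Lemma 4** *Under LTS and OBS, $\mathbb P_\theta(\mathcal C)=1$ for almost every $\theta$. If $p=1$, this holds for every regular $\theta$.*

**Proof** Draw $\theta$ from the prior. Given $\mathcal I_t$ and $x_t$, the LTS values have the same joint law as the true values, and the OBS values are at least as large. Thus $\mathbb Ef^*(x_t)\le\mathbb EQ_{t,a_t}$. Also $\mathbb Ef_{a_t}(x_t)=\mathbb E\hat f_{t,a_t}(x_t)$. By the Cauchy–Schwarz inequality and (F4),

$$\mathbb ER_T\le\mathbb E\sum_{t\le T}\sigma_{t,a_t}(x_t)\max_a|Z_{t,a}|=O(\sqrt{T\log T}).$$

Hence $\sum_k2^{-k}R_{2^k}$ is almost surely finite. Since $R_T$ is non-decreasing, $\mathcal C$ holds almost surely. Fubini's theorem gives the first claim.

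Now let $p=1$ and fix a regular $\theta$ and a leading action $a$. Choose disjoint closed intervals $U_1,U_2\subset\mathcal X$ of positive length on which $a$ is best by some $\eta>0$. Suppose that $\lambda_{\min}(V_{T,a})\le T^{1/10}$ for arbitrarily large $T$.

For such $T$ and all $t\le T$, we have $\log\det V_{t,a}\le1.1\log T+O(1)$. By (2), the conditional probability that $Q_{t,a}\ge f_a(x_t)$ is then at least $T^{-0.6}$. By (F1), this event occurs at least $cT^{0.4}$ times in each $U_i$ before time $T$. Each occurrence is either a play of $a$ or an $\eta$-overestimate. So (6) gives $\lambda_{\min}(V_{T,a})\ge cT^{0.4}$, a contradiction.

It follows from (5) that $Q_{t,a}-f_a(x_t)\to0$ for every leading $a$. For any $\eta>0$, every late round with regret above $2\eta$ is therefore an $\eta$-overestimate. By (6), $\mathcal C$ holds. ■

We turn to dominated actions. The existence argument in the next lemma is that of Kiefer and Wolfowitz (1960).

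**Lemma 5** *For a dominated action, balanced designs exist and share one information matrix. For almost every $\theta$ they also share one cost.*

**Proof** Consider the functional $\log\det\Lambda(\mu)-\frac12\int\Delta_a^2d\mu$. It is weakly upper semicontinuous and tends to $-\infty$ as the mass of $\mu$ grows, so it has a maximiser. Perturbing a maximiser by a small atom gives (1). Rescaling it gives $\int\Delta_a^2d\mu=2d$.

Conversely, if $\mu$ is balanced, then every design $\mu'$ satisfies

$$\log\det\Lambda(\mu')-\log\det\Lambda(\mu)\le\operatorname{tr}\{\Lambda(\mu)^{-1}\Lambda(\mu')\}-d\le\tfrac12\int\Delta_a^2\,d(\mu'-\mu).$$

So the balanced designs are exactly the maximisers. Strict concavity of $\log\det$ makes their information matrix unique.

Lowering the intercept of $a$ by $u$ replaces $\Delta_a$ with $\Delta_a+u$. The maximum $\Gamma(u)$ of the resulting functional is monotone, and hence differentiable almost everywhere. Fix a maximiser $\mu$ at a point $u$ of differentiability. The functional at this $\mu$, viewed as a function of the shift, touches $\Gamma$ from below at $u$. Thus $\int(\Delta_a+u)\,d\mu=-\Gamma'(u)$, whichever maximiser was chosen. Fubini's theorem completes the proof. ■

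**Lemma 6** *Let $\theta$ be regular and let $a$ be dominated. Under LTS or OBS, almost surely on $\mathcal C$, the designs*

$$\mu_T=\frac1{\log T}\sum_{t\le T:\,a_t=a}\delta_{x_t}$$

*have bounded mass, and all their weak limit points are balanced.*

**Proof** By Lemma 2 and (5), $\max_{b\in\mathcal A^*}Q_{t,b}-f^*(x_t)\to0$. Every late play of a dominated action is thus an $\eta$-overestimate for a fixed $\eta>0$, and there are $O(\log^2T)$ such plays. Consequently $\log\det V_{t,a}=O(\log\log t)$. By (2), uniformly on $\mathcal X$,

$$|\hat f_{t,a}-f_a|=o(\sqrt{\log t})\,\sigma_{t,a}.\tag{7}$$

Put $\kappa_t=\sqrt{2\log t}\,\sigma_{t,a}/\Delta_a$. We claim that

$$\limsup_t\max_{\mathcal X}\kappa_t\le1,\qquad\text{and}\qquad\kappa_t(x_t)\to1\ \text{ along the plays of }a.\tag{8}$$

Suppose that $\max\kappa_T\ge1+4\varepsilon$ for arbitrarily large $T$. Posterior variances decrease, so $\max\kappa_t\ge1+3\varepsilon$ for $T/2\le t\le T$. The Lipschitz constant of $\sigma_{t,a}$ is at most $\|V_{t,a}^{-1/2}\|\le C\max_{\mathcal X}\sigma_{t,a}$. Hence $\kappa_t\ge1+2\varepsilon$ on a set of probability at least $c$.

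Let $x_t$ lie in that set, let $Z_{t,a}\ge\sqrt{2\log t}/(1+\varepsilon)$, and let $Z_{t,b}\le0$ for all leading $b$. By (7), $Q_{t,a}$ then exceeds the value of every leading action, so some dominated action is played. This event has conditional probability at least $ct^{-1/(1+\varepsilon)}$. By (F1), there are at least $cT^{\varepsilon/(1+\varepsilon)}$ dominated plays up to time $T$. This contradiction proves the first part of (8).

When $a$ is played, $Q_{t,a}\ge f^*(x_t)-o(1)$. Almost surely $Z_{t,a}\le(1+o(1))\sqrt{2\log t}$, so (7) gives $\kappa_t(x_t)\ge1-o(1)$. This proves the second part.

Now pass to logarithmic time. Let $\mu^*$ be a balanced design with information matrix $\Lambda^*$, and define

$$W(u)=V_{\lceil e^u\rceil,a},\qquad F(u)=\tfrac12\sum_{t<e^u:\,a_t=a}\Delta_a(x_t)^2,$$

$$\gamma(u)=\log\det W(u)-\log\det(u\Lambda^*),\qquad\bar\gamma(u)=\frac1u\int_0^u\gamma(v)\,dv.$$

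By (8) and (F4), a play at time $t$ increases $\log\det W$ by $(1+o(1))\Delta_a(x_t)^2/(2\log t)$. Integration by parts gives

$$(1+o(1))F(u)+O(1)=\int_0^uv\,d\{\log\det W(v)\}=u\{d+\gamma(u)-\bar\gamma(u)\}.\tag{9}$$

By (8), $\operatorname{tr}\{W(u)^{-1}u\Lambda^*\}\le(\frac12+o(1))\int\Delta_a^2d\mu^*=d+o(1)$. By (1), $\operatorname{tr}\{(\Lambda^*)^{-1}W(u)\}\le F(u)+O(1)$. The arithmetic–geometric mean inequality turns these two bounds into

$$-o(1)\le\gamma(u)\le d\log\frac{F(u)+O(1)}{ud}.\tag{10}$$

In particular $\bar\gamma(u)\ge-o(1)$. Substituting (10) in (9) shows that $F(u)/u$ is bounded, and hence so is the mass of $\mu_T$. Using $\log y\le y-1$ in (10), and then (9), we obtain

$$\gamma(u)\le F(u)/u-d+o(1)=\gamma(u)-\bar\gamma(u)+o(1).$$

Thus $\bar\gamma(u)\to0$.

Since $W$ is non-decreasing, $\gamma(v)\ge\gamma(u)-\varepsilon d$ for $u\le v\le(1+\varepsilon)u$. The average of $\gamma$ over this interval tends to zero, so $\limsup\gamma(u)\le\varepsilon d$. Therefore $\gamma(u)\to0$, and (9) gives $F(u)/u\to d$. Every limit point $\mu$ of $\mu_T$ thus has $\int\Delta_a^2d\mu=2d$, and is sufficient by (8). ■

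**Theorem 1** *For almost every $\theta$, almost surely,*

$$\frac{R_T^{\mathrm{LTS}}}{\log T}\to2B+D,\qquad\frac{R_T^{\mathrm{OBS}}}{\log T}\to\frac32B-J+D.$$

*At every regular $\theta$ for which $D$ is defined, these limits hold almost surely on $\mathcal C$, and hence almost surely when $p=1$.*

**Proof** Work on $\mathcal C$, and let $a'_t$ maximise $Q_{t,a}$ over leading actions. Then $a'_t=a_t$ whenever $a_t$ is leading, so

$$R_T=\sum_{t\le T}\Delta_{a'_t}(x_t)+\sum_{t\le T:\,a_t\notin\mathcal A^*}\{\Delta_{a_t}(x_t)-\Delta_{a'_t}(x_t)\}.$$

Lemma 3 evaluates the first sum. By (5) and Lemma 2, $\Delta_{a'_t}(x_t)\to0$. Lemma 6 then shows that the second sum is $(D+o(1))\log T$. Lemmas 4 and 5 give the remaining assertions. ■

### 3.3 Lower Bound Analysis

A policy can beat greedy selection in a single round by guessing the direction of its own estimation error. We show that it cannot profit from such guesses in the long run. A deviation from greedy play has a quadratic cost. The accumulated gain is essentially a martingale, and Hardy's inequality bounds its variance by a multiple of that cost.

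**Theorem 2** *Fix any policy. For almost every $\theta$,*

$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge B\quad\text{almost surely on }\mathcal C .$$

*If the policy is uniformly good, then for almost every $\theta$,*

$$\liminf_{T\to\infty}\frac{\mathbb E_\theta R_T}{\log T}\ge B+L .$$

**Proof** Draw $\theta$ from the Gaussian prior. Fix a non-empty set $\mathcal A'\subset\mathcal A$, and restrict stacked vectors to its actions. Let $\hat a_t$ maximise $\hat f_{t,a}(x_t)$ over $\mathcal A'$. Put $a'_t=a_t$ if $a_t\in\mathcal A'$, and $a'_t=\hat a_t$ otherwise. Define

$$\delta_{t,a}=\mathbb E\big[\mathbf x_t(\mathbf 1\{\hat a_t=a\}-\mathbf 1\{a'_t=a\})\mid\mathcal I_t\big],\qquad S_t=\sum_{s\le t}\delta_s,\qquad\Sigma_T=\sum_{t\le T}|\delta_t|^2 .$$

The vectors $\delta_t$ are bounded functions of the history and do not involve $\theta$. We argue on the event that $\mathcal C$ holds and $\theta$ is regular with $\mathcal A^*=\mathcal A'$.

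For a hypothetical parameter $\vartheta$, let $m_t(\vartheta)\ge0$ be the expected one-round regret of the rule $a'_t$ relative to the best action in $\mathcal A'$, with the history held fixed. Write $\ell_\vartheta$ for the function $\ell$ at that parameter. Comparison with $\hat a_t$ gives

$$m_t(\vartheta)=\ell_\vartheta(\hat\theta_t-\vartheta)+\vartheta^T\delta_t .\tag{11}$$

Take $\vartheta=\hat\theta_t-\lambda\delta_t$. For small $\lambda>0$ and large $t$ this point is near $\theta$, so Lemma 1 gives

$$0\le C\lambda^2|\delta_t|^2+\hat\theta_t^T\delta_t-\lambda|\delta_t|^2.$$

Fixing $\lambda$ small enough, we get $\hat\theta_t^T\delta_t\ge\frac\lambda2|\delta_t|^2$. Taking $\vartheta=\theta$ in (11) now yields

$$m_t(\theta)\ge\ell(e_t)+\tfrac\lambda2|\delta_t|^2-e_t^T\delta_t .\tag{12}$$

Summation by parts gives

$$\sum_{t\le T}e_t^T\delta_t=e_{T+1}^TS_T-\sum_{t\le T}(\hat\theta_{t+1}-\hat\theta_t)^TS_t .$$

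Under the joint law of the parameter and the data, $\hat\theta_t$ is a posterior mean. The last sum is therefore a square-integrable martingale in the filtration of the observations. For the action played,

$$\hat\theta_{t+1,a}-\hat\theta_{t,a}=V_{t+1,a}^{-1}\mathbf x_t\{r_t-\hat f_{t,a}(x_t)\},$$

and the residual has bounded conditional variance given $\mathcal I_t$, $x_t$ and $a_t$. By Lemma 2 and Hardy's inequality, the quadratic variation of the martingale is at most

$$C\sum_{t\le T}|S_t|^2/t^2\le4C\,\Sigma_T .$$

By (F1), the martingale is $o(\Sigma_T)+O(1)$. For the remaining term,

$$|e_{T+1}^TS_T|\le|e_{T+1}|\sqrt{T\Sigma_T}\le\tfrac\lambda4\Sigma_T+O(\log\log T).$$

Summing (12) and applying Lemma 3 with $\psi=0$, we conclude that $\sum_{t\le T}m_t(\theta)\ge(B-o(1))\log T$.

There are finitely many choices of $\mathcal A'$. By Fubini's theorem, this conclusion holds $\mathbb P_\theta$-almost surely on $\mathcal C$ for almost every $\theta$. Fact (F1), applied under $\mathbb P_\theta$, transfers it to $\sum_{t\le T}\Delta_{a'_t}(x_t)$.

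Let $R_T^{\mathrm{dom}}$ be the regret from dominated actions, and fix $0<\varepsilon<1$. Since $e_t\to0$, we have $\Delta_{a'_t}(x_t)\le\varepsilon\Delta_{a_t}(x_t)$ at every late dominated play. Hence

$$\liminf_{T\to\infty}\frac{R_T-(1-\varepsilon)R_T^{\mathrm{dom}}}{\log T}\ge B,\tag{13}$$

which proves the first assertion.

Now let the policy be uniformly good. Then $\mathcal C$ holds almost surely, by the dyadic argument in Lemma 4. The numerator in (13) is non-negative, so Fatou's lemma applies. It remains to show that each dominated action $a$ incurs expected regret at least $(L_a-o(1))\log T$.

Let $\bar\mu_T$ be the expectation of the design $\mu_T$ defined in Lemma 6. We may assume that the lower limit of its cost is finite. Along a subsequence attaining that limit, $\bar\mu_T$ converges weakly to some $\mu$.

Take $v$ with $\mathbf x^Tv>\Delta_a(x)$ at some $x\in\mathcal X$. Form $\theta'$ by adding $v$ to $\theta_a$, and suppose that $\theta'$ is regular. Under $\theta'$, action $a$ is best by a fixed amount on a set of some probability $3c>0$.

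Let $E$ be the event that $a$ is played at least $cT$ times up to time $T$. On $E$, the regret under $\theta$ is linear in $T$. Off $E$, the regret under $\theta'$ is linear unless fewer than $2cT$ regressors fall in that set, which is exponentially unlikely. Markov's inequality gives $\mathbb P_\theta(E)+\mathbb P_{\theta'}(E^c)\le T^{-1+o(1)}$.

By the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2), this sum is at least $\frac12e^{-\mathrm{KL}}$. Here $\mathrm{KL}=\frac12v^T\Lambda(\bar\mu_T)v\log T$ is the divergence between the two laws of the first $T$ rounds. Therefore $v^T\Lambda(\mu)v\ge2$.

For almost every $\theta$, almost every $v$ makes $\theta'$ regular. By continuity, $v^T\Lambda(\mu)v\ge2$ whenever $\mathbf x^Tv\ge\Delta_a(x)$. By homogeneity this is (1), so the cost of $\mu$ is at least $L_a$. ■

The first assertion needs an exceptional set, since a policy that always plays optimally for one fixed parameter has no regret there.

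### 3.4 CG Algorithm Analysis

**Theorem 3** *For every regular $\theta$, the CG algorithm satisfies*

$$\limsup_{T\to\infty}\frac{\mathbb E_\theta R_T}{\log T}\le B+L,\qquad\limsup_{T\to\infty}\frac{R_T}{\log T}\le B+L\quad\text{almost surely}.$$

*In particular it is uniformly good, and $\mathbb E_\theta R_T/\log T\to B+L$ for almost every $\theta$.*

**Proof** In this proof $c$ and $C$ are deterministic, and $k$ exceeds a deterministic threshold. Phase $k$ always has at most $Ck^4$ non-greedy rounds.

*Safe phases.* Let $E_k$ be the event that $\Xi\le2(k+3)^2$ and that each of the first $A$ blocks of $k^4$ regressors in phase $k$ has $\sum\mathbf x_t\mathbf x_t^T\succeq k^3I$. By (F3) and Hoeffding's inequality, $\mathbb P_\theta(E_k^c)\le Ce^{-(k+3)^2}$.

On $E_k$, inequality (2) gives $|\hat f_a-f_a|\le w_a$ at time $t_k$. The test therefore cannot pass with a leading action outside $\mathcal K$. Whatever its outcome, at every greedy round we have $\mathcal A^*\subset\mathcal K$ and $V_{t,a}\succeq k^3I$ for all $a\in\mathcal K$.

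By (2), all estimates in $\mathcal K$ then have error $O(k^{-1/2})$. So a greedy round selects the leading action $\hat a_t$ with the highest estimate, and has regret $O(k^{-1/2})$. By the Borel–Cantelli lemma, $\mathcal C$ holds almost surely.

*Greedy rounds.* For each leading action, fix a ball in $\mathcal X$ on which it is best by a positive amount. Let $t$ lie in phase $k$. On $E_{k-1}\cap E_k$, all but $Ck^4$ of the rounds in $[t/2,t)$ whose regressors fall in this ball are assigned to that action.

Let $G_t$ be the event that $V_{t,a}\succeq c_0tI$ for all leading $a$. For small $c_0>0$, Hoeffding's inequality gives

$$\mathbb P_\theta(G_t^c\cup E_k^c)\le Ce^{-(k+2)^2}+Ce^{-ct}.\tag{14}$$

Phase $k$ has fewer than $t_{k+1}$ rounds, so these bounds are summable over $t$. The expected regret from greedy rounds is therefore at most

$$O(1)+\mathbb E_\theta\sum_{t\le T}\ell(e_t)\mathbf 1_{G_t}.$$

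By Lemma 3, the sum divided by $\log T$ tends to $B$ almost surely. This ratio is also bounded in $L^2$, by (F2) and the bound $\ell(e_t)\mathbf 1_{G_t}\le C(1+|N_t|^2)/t^2$. Its expectation thus tends to $B$. Lemma 3 also bounds the realised regret of greedy rounds by $(B+o(1))\log T$ almost surely.

*Other rounds.* Let $H_k$ be the event that $\Xi\le k^{1/4}$ and that, for every $j$ with $k^{1/4}\le j\le k$, both $E_j$ and $G_{t_j}$ hold and all orders of phase $j$ are filled.

An order remains unfilled only if at most $Cj^4$ regressors fall in its ball. That ball has probability at least $cj^{-p}$, and the phase has more than $e^{j^2}$ rounds. Hoeffding's inequality, (14) and (F3) give $\mathbb P_\theta(H_k^c)\le C\exp(-k^{1/4}/2)$.

Work on $H_k$ and let $k^{2/3}\le j\le k$. A dominated action $a$ has been played at most $t_{\lceil k^{1/4}\rceil}+Ck^5$ times before $t_j$, so $\log\det V_{t_j,a}=O(k^{1/2})$. The orders at $y_1,\dots,y_d$ give $V_{t_j,a}\succeq cj^{3/2}I\succeq ckI$. By (2), its estimation error is $O(k^{-1/4})$. For leading actions, $G_{t_j}$ makes both the errors and the widths $O(k^{-1/4})$.

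Consequently leading actions receive no design orders in phase $j$. For dominated actions, $\hat\Delta_a=(1+O(k^{-1/4}))\Delta_a$ uniformly on $\mathcal X$. A design sufficient for either of these two gap functions becomes sufficient for the other after multiplication by $1+O(k^{-1/4})$. So $\hat\mu_{j,a}$ has bounded mass, and for all $x\in\mathcal X$,

$$\int\Delta_a\,d\hat\mu_{j,a}=L_a+O(k^{-1/4}),\qquad\Lambda(\hat\mu_{j,a})\succeq(1-Ck^{-1/4})\frac{2\mathbf x\mathbf x^T}{\Delta_a(x)^2}.\tag{15}$$

In particular $\Lambda(\hat\mu_{j,a})\succeq cI$. Filling orders within distance $1/j$ of the atoms therefore loses only a fraction $O(1/j)$ of this information. Summing over $k^{2/3}\le j<k$ with weights $2j+j^{9/10}$ gives

$$V_{t_k,a}\succeq k^2(1+ck^{-1/10})\frac{2\mathbf x\mathbf x^T}{\Delta_a(x)^2}\quad\text{for all }x\in\mathcal X.$$

The multiplier of $\sigma_a$ in $w_a$ is $\sqrt2\,k(1+O(k^{-1/2}))$, so $w_a\le(1-ck^{-1/10})\Delta_a$. This slack exceeds all the $O(k^{-1/4})$ errors, and every leading action lies in $\mathcal K$. The test in phase $k$ therefore passes.

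By (15), the non-greedy regret in phase $k$ is $2kL+o(k)$ on $H_k$. Off $H_k$ it is at most $Ck^4$, and $\sum_kk^4\mathbb P_\theta(H_k^c)<\infty$. Summing over $k\le\sqrt{\log T}$ gives at most $(L+o(1))\log T$, both in expectation and almost surely. The final assertion follows from Theorem 2. ■

## 4. Case Studies

We apply the results to the regression problem of May et al. (2012, §4.2), and then to the interval estimation methods with which they compared OBS.

### 4.1 Linear Regression

In that problem $x_t$ is uniform on $[-0.5,0.5]$, and the four reward functions are $x$, $-x$, $-0.1$ and $0.1$. The noise variance is $1/4$. We treat it as known, whereas May et al. estimate it.

Actions 1, 2 and 4 are leading, with boundaries at $\pm0.1$. At an endpoint of a region of length $h$ we have $s_a^2=4/h$. The two values at each boundary are thus $10$ and $20$. Allowing for the noise variance,

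$$B=7.5,\qquad J=\sqrt{200}/(4\pi)\approx1.125 .$$

Action 3 is dominated, with $\Delta_3(x)=0.1+\max(|x|,0.1)$. Consider the symmetric design with total mass $575/8$ on $\pm0.1$ and $25/8$ on $\pm0.5$. Its information matrix is $\operatorname{diag}(75,3/2)$, and

$$1/75+2x^2/3\le\Delta_3(x)^2/2,$$

with equality only at those four points. The design is therefore balanced. Every balanced design is supported on the points of equality, and its information matrix fixes the total mass of each pair. Hence $D$ is defined and equals $65/16$.

By convexity, a cheapest sufficient design may be taken symmetric, with information matrix $\operatorname{diag}(m_0,m_2)$. We have $\Delta_3(x)\ge11/60+5x^2/3$, with equality at the same four points. Minimise $11m_0/60+5m_2/3$ subject to (1) at $x=0.1$. The solution is $m_0=50(1+1/\sqrt{11})$ and $m_2=(1+\sqrt{11})/2$. It is attainable on the four points and satisfies (1) everywhere. Hence $L=5/2+5\sqrt{11}/12$.

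| Policy | Boundaries | Dominated action | Coefficient of $\log T$ |
|---|---|---|---|
| LTS | 15.000 | 4.063 | 19.06 |
| OBS | 10.125 | 4.063 | 14.19 |
| Benchmark $B+L$ | 7.500 | 3.882 | 11.38 |

Since $p=1$, the first two rows are almost sure limits at this particular parameter. OBS reduces the limiting regret by about 26%.

### 4.2 Interval Estimation

A deterministic bonus also displaces a boundary, unless the standard errors on its two sides are equal. With the usual growing confidence level, this changes the order of the regret.

**Proposition 1** *Let $\theta$ be regular and let $a_t$ maximise $\hat f_{t,a}(x_t)+\sqrt{\alpha\log t}\,\sigma_{t,a}(x_t)$, where $\alpha>0$. Almost surely on $\mathcal C$,*

$$\liminf_{T\to\infty}\frac{R_T}{\log^2T}\ge\frac\alpha4\sum_{a<b}\int(s_a-s_b)^2\,d\nu_{ab}.$$

**Proof** Let $a'_t$ maximise the same index over leading actions. By Lemma 2, their indices differ from $f_a$ by $g_{t,a}=\sqrt{\alpha t^{-1}\log t}\,(s_a+o(1))$, and $\|g_t\|=O(\sqrt{t^{-1}\log t})$. Lemma 1 gives $\ell(g_t)=(q(s)+o(1))\alpha t^{-1}\log t$, where $s=(s_a)$. Sum over $t$ and apply (F1). Finally, $\Delta_{a'_t}(x_t)\to0$, so $\Delta_{a_t}(x_t)\ge\Delta_{a'_t}(x_t)$ for large $t$. ■

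The bound is positive in the problem of §4.1.

## 5. Discussion

The advantage of OBS observed by May et al. persists at leading order. Its source is a smaller disturbance of the decision boundaries, since the two sampling methods spend the same amount on dominated actions. When one action is best everywhere, their constants coincide. When every action is best somewhere, the regrets of CG, OBS and LTS are asymptotically in the ratio $1:\kappa:2$, where

$$\frac32-\frac1{2\pi}\le\kappa<\frac32 .$$

Theorem 1 is an almost sure result. By Fatou's lemma its constants are also lower bounds for expected regret, so neither sampling method is efficient when there is a boundary. We do not prove matching upper bounds on their expected regret, which rare runs of prolonged underestimation may affect. The CG algorithm shows that $B+L$ is attainable, and its schedule has not been tuned for short horizons. Unknown noise variances and logistic rewards are not covered by our proofs.

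## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems*, 2011.

M. Abeille, D. Janz, and C. Pike-Burke. When and why randomised exploration works (in linear bandits). In *Algorithmic Learning Theory*, 2025.

S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. In *International Conference on Machine Learning*, 2013.

H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67:1329–1349, 2021.

A. Goldenshluger and A. Zeevi. A linear response bandit problem. *Stochastic Systems*, 3:230–261, 2013.

T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35:715–743, 1997.

N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.

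B. Hao, T. Lattimore, and C. Szepesvári. Adaptive exploration in linear contextual bandit. In *Artificial Intelligence and Statistics*, 2020.

E. Kaufmann, N. Korda, and R. Munos. Thompson sampling: An asymptotically optimal finite-time analysis. In *Algorithmic Learning Theory*, 2012.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

D. W. Kim, T. L. Lai, and H. Xu. Multi-armed bandits with covariates: Theory and applications. *Statistica Sinica*, 31, 2021.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.

T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. In *Artificial Intelligence and Statistics*, 2017.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

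B. C. May, N. Korda, A. Lee, and D. S. Leslie. Optimistic Bayesian sampling in contextual-bandit problems. *Journal of Machine Learning Research*, 13:2069–2106, 2012.

J. Rissanen. Stochastic complexity and modeling. *Annals of Statistics*, 14:1080–1100, 1986.

D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39:1221–1243, 2014.

P. Singhvi, Y. Zou, and A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.

W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25:285–294, 1933.

A. Tirinzoni, M. Pirotta, M. Restelli, and A. Lazaric. An asymptotically optimal primal-dual incremental algorithm for contextual linear bandits. In *Advances in Neural Information Processing Systems*, 2020.

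C. Z. Wei. Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. *Annals of Statistics*, 15:1667–1682, 1987.

D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

M. Woodroofe. A one-armed bandit problem with a concomitant variable. *Journal of the American Statistical Association*, 74:799–806, 1979.

Y. Yang and D. Zhu. Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates. *Annals of Statistics*, 30:100–121, 2002.
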